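\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\title{Universal Prediction of Substationary Spatial Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\def\qed{\hfill$\diamondsuit$\bigskip}
\def\pf{\noindent{\bf Proof:} }
\def\R{\mathbb{R}}
\def\E{{\rm E}}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\begin{document}
\maketitle

\begin{abstract}
This article asks whether substationarity alone is enough to predict a spatial point process (SPP) where it has not been observed. Substationarity, introduced by Zhang and Mateu, is invariance of the distribution under the shifts in a linear subspace. If the subspace is unknown and no mixing is assumed, then neither the subspace nor the first-order intensity can be estimated from one pattern. Optimal prediction is nevertheless possible. We construct one predictor that converges almost surely to the true conditional distribution in a bounded gap, for every substationary SPP. No mixing, ergodicity, smoothness or moment condition is needed. The same holds for extrapolation from an open convex cone, exactly when the cone meets the subspace. It follows that one fixed function is the Papangelou conditional intensity of every substationary SPP that has one. For presence--absence prediction in a window of radius $R$, the minimax excess risk has order $R^{-r}\log R$ if a proper subspace of dimension $r$ is unknown, and $R^{-r}$ if it is known. Universal prediction fails for superpositions of two substationary SPPs.
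\end{abstract}

\section{Introduction}

This article studies {\it prediction} of spatial point processes (SPPs) under substationarity. Following Zhang and Mateu \cite{zm}, an SPP is substationary if its distribution is unchanged by the shifts in some nonzero linear subspace ${\cal L}$. It may vary arbitrarily across ${\cal L}$, and ${\cal L}$ is usually unknown. Suppose that one pattern is observed around a gap, and that nothing is known except that the SPP is substationary. Can the gap be predicted as well as if the distribution were known?

The question is suggested by the wildfire data in \cite{zm}, where the subspace is estimated first and the intensity is then smoothed along it. One would like to predict fires in an unsurveyed area in the same two steps. In general the first step is impossible, because a pattern can be equally typical of two SPPs with different subspaces and different intensities (Example 1). Yet the subspace cannot be ignored. Already for Poisson SPPs, averaging along a wrong direction gives a wrong prediction.

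Earlier work on prediction starts from a known invariance. Kriging of SPPs uses stationarity, isotropy and the pair correlation function \cite{gabriel}. For stationary time series, Ornstein \cite{ornstein} showed that the conditional distribution of the next value given the past can be estimated with almost sure consistency and without mixing. Algoet \cite{algoet} extended this to Polish state spaces, and Morvai, Yakowitz and Gy\"orfi \cite{myg} gave a short martingale proof. These are the closest results to ours. Related results for stationary random fields appear in \cite{cmw,levina}. For substationary SPPs, the consistency theorem of \cite{zm} concerns the first-order intensity. It assumes a known subspace, a polynomial mixing rate, continuity and a bounded fourth-order intensity.

We show that the answer to the question is yes, with no further assumption (Theorem \ref{thm:universal}). Thus Ornstein's theorem survives when the invariance is unknown and cannot be identified. The predictor never selects a subspace. It makes predictions that are good on average along all lines and flats at once, for every fixed pattern. Substationarity then turns the average along the true flat into an expectation at the gap. This gives a finite-window bound that holds for all substationary SPPs (Theorem \ref{thm:oracle}), and whose rate is optimal (Theorem \ref{thm:rate}).

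The question appears to be new, but several tools are borrowed. Lemma \ref{lem:online} is a continuous form of the method of sleeping experts \cite{bm,fssw}, which was applied to overlapping groups in \cite{bl}. Its weights are those of \cite{cms}, and its prediction rule is defensive forecasting \cite{vts}. Inequality (\ref{eq:orth}) below is a form of multiaccuracy \cite{kgz}. The averaging step in Theorem \ref{thm:universal} comes from \cite{myg}, with (\ref{eq:orth}) replacing recurrence times, which need a known direction.

Section \ref{sec:spp} fixes notation. Section \ref{sec:sub} proves the finite-window bounds, and Section \ref{sec:pred} builds the universal predictor. Section \ref{sec:rate} finds the cost of not knowing the subspace. Section \ref{sec:add} treats the additive models proposed in \cite{zm}, and Section \ref{sec:disc} lists what remains open.

\section{Spatial Point Processes}
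\label{sec:spp}

Let $\Omega$ be the Polish space of locally finite counting measures on $\R^d$, with the vague topology. We identify an SPP with its distribution $P$ on $\Omega$, and write $N(A)=\omega(A)$. The shift $T_x$ moves every point of $\omega$ by $x$. Let ${\cal F}(A)$ be the $\sigma$-field generated by the restriction of $\omega$ to $A$. We write $B_R$ for the closed ball of radius $R$ about the origin, and $|A|$ for Lebesgue measure.

An SPP is {\it substationary in ${\cal L}$} if $P\circ T_h^{-1}=P$ for all $h\in{\cal L}$. This is called strong substationarity in \cite{zm}. For simple SPPs it agrees with the finite-order notions defined there, because void probabilities determine the distribution. Let $\mathscr{P}_{\cal L}$ be the class of these SPPs, and let $\mathscr{P}_r$ be the union of $\mathscr{P}_{\cal L}$ over all ${\cal L}$ of dimension $r$. Then $\mathscr{P}_1$ is the class of all substationary SPPs.

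\begin{defn}
A statistic on $A$ is an ${\cal F}(A)$-measurable function $f:\Omega\to[0,1]$. It is regular if there is $M<\infty$ with $|f(T_v\omega)-f(\omega)|\le M\|v\|$ for all $v$ and $\omega$. It is regular on an open set ${\cal S}$ if, in addition, it is a statistic on a compact subset of ${\cal S}$.
\end{defn}

If $f$ and $g$ are regular on ${\cal S}$, then so are $fg$ and $1-f$. Let $\rho_\epsilon$ be the uniform probability density on $B_\epsilon$. It satisfies
\begin{equation}
\label{eq:rho}
\int|\rho_\epsilon(x+v)-\rho_\epsilon(x)|\,dx\le C\|v\|/\epsilon .
\end{equation}
Here and in Section \ref{sec:sub}, $C$ denotes constants depending only on $d$. By (\ref{eq:rho}), if $f$ is a statistic on a compact set $A$, then
$$f^\epsilon(\omega)=\int\rho_\epsilon(v)f(T_{-v}\omega)\,dv$$
is a regular statistic on $A+B_\epsilon$.

\begin{lem}
\label{lem:family}
There is a countable family $\Psi$ of statistics, regular on $\R^d$, with two properties. For every open ${\cal S}$, the members that are regular on ${\cal S}$ generate ${\cal F}({\cal S})$. If $Q_n,Q$ are SPPs and $\E_{Q_n}\psi\to\E_Q\psi$ for all $\psi\in\Psi$, then $Q_n\to Q$ weakly.
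\end{lem}

\pf Put $e_u(\omega)=\exp(-\int u\,d\omega)$. Let $\Psi$ consist of the smoothed statistics $(e_u)^\epsilon$, where $1/\epsilon\in\mathbb{N}$ and $u$ is a finite nonnegative rational combination of indicators of dyadic cubes. Let $f\ge0$ be continuous with compact support in ${\cal S}$. Choose such combinations $u_n^\pm$ that converge uniformly to $f$, vanish outside shrinking neighborhoods of its support, and satisfy $u_n^-(z-v)\le f(z)\le u_n^+(z-v)$ for all $z$ and $\|v\|\le1/n$. With $\epsilon=1/n$, the corresponding members of $\Psi$ bound $e_f$ from both sides and converge to it pointwise. They are regular on ${\cal S}$ for large $n$. The functions $e_f$ generate ${\cal F}({\cal S})$, which gives the first property. With ${\cal S}=\R^d$, the two bounds give $\E_{Q_n}e_f\to\E_Qe_f$. Convergence of these Laplace functionals implies weak convergence \cite[Chapter 4]{kallenberg}. \qed

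\section{Substationarity}
\label{sec:sub}

This section shows what substationarity gives in a finite window when the subspace is unknown. We begin with what it does not give.

\bigskip
{\it Example 1:} Let $X$ and $Y$ be independent copies of $t\mapsto1+\min\{1,{\rm dist}(t,\Pi)\}$, where $\Pi$ is a unit Poisson process on $\R$, and put $c=\E X(0)$. Consider the planar Cox process with random intensity $X(x)+Y(y)$. Given $Y$, it is substationary along the horizontal axis only, has finite range of dependence along that axis, and has first-order intensity $c+Y(y)$. Given $X$, the same holds with the vertical axis and $c+X(x)$. An estimator of the intensity at the origin that was consistent for all these conditional distributions would converge in probability to both $c+Y(0)$ and $c+X(0)$. Hence there is none. The same argument applies to the subspace.

\bigskip
We therefore treat all subspaces together, using the following deterministic rule. Let $D$ be the union of disjoint bounded Borel sets $D_1,\dots,D_m$. Let $\mathscr{K}$ be a finite family of Borel functions $\kappa\ge0$ on $D$ with $\int_{D_t}\kappa\le b$ for all $t$. We are given a Borel outcome $y:D\to[0,1]$ and Borel functions $f_1,\dots,f_K:D\times[0,1]\to[-1,1]$, each affine and nonincreasing in its second argument.

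Start from the weights $w_0(k,\kappa)=1$. For $t=1,\dots,m$ and $x\in D_t$, put
\begin{equation}
\label{eq:rule}
s(x,q)=\sum_{k,\kappa}w_{t-1}(k,\kappa)\kappa(x)f_k(x,q),\qquad
p(x)=\sup\{q\in[0,1]:s(x,q)\ge0\},
\end{equation}
with $\sup\emptyset=0$. Then set $w_t=w_{t-1}(1+Z_t)$, where
$$Z_t(k,\kappa)={1\over2b}\int_{D_t}\kappa(x)f_k(x,p(x))\{y(x)-p(x)\}\,dx .$$
The prediction $p(x)$ uses only the functions $f_k(x,\cdot)$ and the data on $D_1,\dots,D_{t-1}$.

\begin{lem}
\label{lem:online}
For every $k$ and every $\kappa\in\mathscr{K}$,
$$\int_D\kappa(x)\left[2f_k(x,p(x))\{y(x)-p(x)\}-f_k(x,p(x))^2\right]dx\le4b\log(K\#\mathscr{K}).$$
\end{lem}

\pf The weights are positive because $|Z_t|\le1/2$. If $s(x,p(x))>0$ then $p(x)=1$, and if $s(x,p(x))<0$ then $p(x)=0$. Hence
$$\sum_{k,\kappa}w_{t-1}Z_t={1\over2b}\int_{D_t}s(x,p(x))\{y(x)-p(x)\}\,dx\le0,$$
so the total weight never increases. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, we get $\sum_t(Z_t-Z_t^2)\le\log(K\#\mathscr{K})$ for each $(k,\kappa)$. The Cauchy--Schwarz inequality gives $Z_t^2\le(4b)^{-1}\int_{D_t}\kappa f_k^2$. Substituting this bound proves the lemma. \qed

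We now return to SPPs. Fix $a>0$, a statistic $\psi$ on $B_a$ to be predicted, a compact set $A\subseteq B_a$, and statistics $g_1,\dots,g_K$ on $A$. For an integer $n\ge2$ and $0<\epsilon\le a/2$, put
$$\Delta_r={C_0\log(Kna/\epsilon)\over n^r},\qquad
\eta_P=\max_{f\in\{\psi,g_1,\dots,g_K\}}\ \sup_{\|v\|\le\epsilon}\E_P|f\circ T_v-f|,$$
and $O=\{z:3a/2\le\|z\|\le C_0na\}$. A {\it cone} will mean a nonempty open convex cone ${\cal C}\ne\R^d$ with apex at the origin. We write ${\cal C}_t=\{z:z+B_t\subseteq{\cal C}\}$.

\begin{thm}
\label{thm:oracle}
There is $C_0=C_0(d)$ for which the following hold. In each part, $\hat\psi$ is regular and does not depend on $P$.
\begin{enumerate}
\item[(i)] There is a statistic $\hat\psi$ on $(A+B_\epsilon)\cup O$ such that, for all $1\le r\le d$ and $P\in\mathscr{P}_r$,
\begin{equation}
\label{eq:oracle}
\E_P(\psi-\hat\psi)^2\le\min_k\E_P(\psi-g_k)^2+\Delta_r+6\eta_P .
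\end{equation}
\item[(ii)] There is a statistic $\hat\psi$ on $(A+B_\epsilon)\cup O$ such that, for all $P\in\mathscr{P}_1$,
\begin{equation}
\label{eq:orth}
\max_k|\E_P[g_k(\psi-\hat\psi)]|\le\Delta_1^{1/2}+2\eta_P .
\end{equation}
\item[(iii)] Let ${\cal C}$ be a cone and $0<\sigma\le1$. There is a statistic $\hat\psi$ on $(A+B_\epsilon)\cup(O\cap{\cal C}_{a/2})$ such that (\ref{eq:orth}) holds, with $\Delta_1/\sigma$ in place of $\Delta_1$, for all $P$ that are substationary along some unit vector in ${\cal C}_\sigma$.
\end{enumerate}
\end{thm}

\pf By scaling, take $a=1$. Let $D$ be the union of the $n^d$ cubes $4i+[0,1)^d$, $i\in\{0,\dots,n-1\}^d$. Distinct cubes are at distance at least $3$, and $D+B_1\subseteq B_\ell$ for $\ell=4n\sqrt d+1$. The cubes are the sets $D_t$. In (i) and (ii), order them arbitrarily and put $\beta=1$. In (iii), choose a unit vector $\nu$ with $\langle\nu,z\rangle<0$ on ${\cal C}$, order the cubes so that $\langle\nu,\cdot\rangle$ is nondecreasing on their centers, and put $\beta=(d+2)/\sigma$.

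{\it Step 1: the family $\mathscr{K}$.} For $z\in\R^d$ and a $d\times r$ matrix $U$ with orthonormal columns, define
$$\kappa_{z,U}(x)=\sum_{i\in\mathbb{Z}^r}\rho_\epsilon(x-z-\beta Ui),\qquad x\in D.$$
In (i) and (ii) we allow all $r$ and $U$. In (iii) we allow only $r=1$ and $U\in{\cal C}_\sigma$; if there is no such $U$, there is nothing to prove. The points $z+\beta Ui$ are $1$-separated, so $\int_{D_t}\kappa_{z,U}\le b$ with $b=b(d)$.

If $\kappa_{z,U}\not\equiv0$, we may take $z\in B_\ell$, and then only terms with $\beta\|i\|\le2\ell$ contribute. By (\ref{eq:rho}), changing $z\in B_\ell$ and $U$ by at most $\zeta$ in norm changes $\kappa_{z,U}$ by at most $C\ell^{d+1}\zeta/\epsilon$ in $L^1(D)$. Hence there is a family $\mathscr{K}$ of at most $(n/\epsilon)^C$ allowed functions such that every allowed function is within $1$ of a member of $\mathscr{K}$ in $L^1(D)$.

{\it Step 2: the predictor.} For a pattern $\omega$, apply (\ref{eq:rule}) with $y(x)=\psi(T_{-x}\omega)$. In (i), use $f_k(x,q)=g_k(T_{-x}\omega)-q$. In (ii) and (iii), use the $2K$ functions $\pm\tau g_k(T_{-x}\omega)$, where $\tau\in(0,1]$ is chosen below. The result $p(\omega,x)$ is jointly measurable, by induction on $t$. Define
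\begin{equation}
\label{eq:predictor}
\hat\psi(\omega)=n^{-d}\int_D\int\rho_\epsilon(v)\,p(T_{x-v}\omega,x)\,dv\,dx .
\end{equation}
This is regular by (\ref{eq:rho}). The value $p(\omega,x)$ depends on $\omega$ only in $x+A$ and in balls $x'+B_1$ with $3\le\|x'-x\|\le\ell$. Since $\epsilon\le1/2$, $\hat\psi$ is a statistic on $(A+B_\epsilon)\cup O$ if $C_0$ is large.

In (iii), more is true. A weight $w_{t-1}(k,\kappa)$ affects $p(\omega,x)$ only if $\kappa(x)>0$. It is built from points $x'$ of earlier cubes with $\kappa(x')>0$. For such points, $x'-x\in ih+B_1$ for some integer $i$, where $h=\beta U$. We have $h+B_{d+2}\subseteq{\cal C}$, so $\langle\nu,h\rangle<-(d+2)$. The ordering gives $\langle\nu,x'-x\rangle\le\sqrt d$, which excludes $i<0$. The bound $\|x'-x\|\ge3$ excludes $i=0$. Thus $x'-x\in{\cal C}_2$. Convexity gives ${\cal C}_2+(B_1\cup{\cal C}_1)\subseteq{\cal C}_1$. By induction on $t$, $p(\omega,x)$ depends on $\omega$ only in $x+(A\cup{\cal C}_1)$. Therefore $\hat\psi$ is a statistic on the set stated in (iii).

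{\it Step 3: use of substationarity.} Fix one of the functions $f$ of Step 2, and let $G(\omega,x)$ be the corresponding expression in square brackets in Lemma \ref{lem:online}. Since $|G|\le3$, the lemma and Step 1 give
\begin{equation}
\label{eq:pathwise}
\int_D\kappa_{z,U}(x)G(\omega,x)\,dx\le C\log(Kn/\epsilon)
\end{equation}
for every $\omega$, every $z$ and every allowed $U$. Suppose that $P$ is substationary in the column space ${\cal L}$ of an allowed $U$. Put
$$J=n^{-d}\int_D\int\rho_\epsilon(v)\,\E_PG(T_{x-v}\omega,x)\,dv\,dx .$$
The function $z\mapsto\E_PG(T_z\omega,x)$ is invariant under the lattice $\beta U\mathbb{Z}^r$, which has the fundamental domain $F=\beta U[0,1)^r+{\cal L}^\perp$. Substituting $z=x-v$ and summing over the translates of $F$, we obtain
$$J=n^{-d}\int_F\E_P\left[\int_D\kappa_{z,U}(x)G(T_z\omega,x)\,dx\right]dz .$$
The integrand vanishes unless the projection of $z$ on ${\cal L}^\perp$ lies in $B_\ell$. That part of $F$ has volume at most $\beta^r(2\ell)^{d-r}$. By (\ref{eq:pathwise}), $J\le C\beta^rn^{-r}\log(Kn/\epsilon)$. For a large $C_0$, not depending on $\tau$, it follows that $J\le\Delta$. Here $\Delta$ is $\Delta_r$ in (i), $\Delta_1$ in (ii), and $\Delta_1/\sigma$ in (iii).

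{\it Step 4: the three bounds.} Let $x$ be uniform on $D$, let $v$ have density $\rho_\epsilon$, and let $\omega\sim P$, all independent. Write $q=p(T_{x-v}\omega,x)$, $\psi'=\psi(T_{-v}\omega)$ and $g_k'=g_k(T_{-v}\omega)$. Then $\E(q\mid\omega)=\hat\psi(\omega)$.

In (i), $J=\E(\psi'-q)^2-\E(\psi'-g_k')^2$. Removing the primes changes the first term by at most $2\eta_P$ and the second by at most $4\eta_P$. Jensen's inequality now gives (\ref{eq:oracle}).

In (ii) and (iii), we may assume $\Delta\le1$, and we take $\tau=\Delta^{1/2}$. The bound $J\le\tau^2$ gives $\pm2\tau\E[g_k'(\psi'-q)]\le2\tau^2$, that is, $|\E[g_k'(\psi'-q)]|\le\tau$. Removing the primes costs at most $2\eta_P$, and conditioning on $\omega$ replaces $q$ by $\hat\psi$. \qed

The smoothing radius $\epsilon$ enters $\Delta_r$ only through its logarithm. It can therefore be polynomially small in $n$, which makes $\eta_P$ negligible in the applications below.

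\section{Prediction}
\label{sec:pred}

Let the SPP be observed in ${\cal S}\cap B_R$, where ${\cal S}$ is open. The best possible prediction, with $P$ known and all of ${\cal S}$ observed, is the conditional distribution $P(\cdot\mid{\cal F}({\cal S}))$. We recover it by applying Theorem \ref{thm:oracle} repeatedly. Each new prediction is made almost unbiased given a growing summary of the data and of the earlier predictions.

\begin{thm}
\label{thm:universal}
Let ${\cal S}\subseteq\R^d$ be open, and assume one of the following.
\begin{enumerate}
\item[(a)] The complement of ${\cal S}$ is bounded, and $\mathscr{P}=\mathscr{P}_1$.
\item[(b)] ${\cal S}$ contains a translate $z_0+{\cal C}$ of a cone, and $\mathscr{P}$ is the union of $\mathscr{P}_{\cal L}$ over all ${\cal L}$ that meet ${\cal C}$.
\end{enumerate}
There are random distributions $\hat\Gamma_R$ on $\Omega$, measurable with respect to ${\cal F}({\cal S}\cap B_R)$ and not depending on $P$, such that for every $P\in\mathscr{P}$,
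$$\hat\Gamma_R\longrightarrow P(\cdot\mid{\cal F}({\cal S}))\quad\hbox{weakly as }R\to\infty,\quad P\hbox{-almost surely}.$$
\end{thm}

\pf Fix $\psi\in\Psi$. Let $\phi_1,\phi_2,\dots$ list the members of $\Psi$ that are regular on ${\cal S}$, each infinitely often. We construct statistics $\chi_1,\chi_2,\dots$, all regular on ${\cal S}$. Put $\chi_{2j-1}=\phi_j$. To define $\chi_{2j}$, consider
$$g_e=\prod_{i\le2j-1:\,e_i=1}\chi_i\prod_{i\le2j-1:\,e_i=0}(1-\chi_i),\qquad e\in\{0,1\}^{2j-1}.$$
These are regular statistics on a common compact set $A\subseteq{\cal S}$.

Choose $a$ so large that $A\subseteq B_a$ and $\psi$ is a statistic on $B_a$. In case (a), also require ${\cal S}^c\subseteq B_a$, so that $O\subseteq{\cal S}$. In case (b), require $a>3\|z_0\|$, so that the closure of ${\cal C}_{a/2}$ lies in $z_0+{\cal C}$. By regularity, $\eta_P\le M\epsilon$ with $M$ independent of $P$. Choose $\epsilon$ small, with $A+B_\epsilon\subseteq{\cal S}$, and then $n$ large. Apply Theorem \ref{thm:oracle}(ii) in case (a), and Theorem \ref{thm:oracle}(iii) with $\sigma=1/j$ in case (b). This gives statistics $\chi_{2j}$, regular on ${\cal S}$, such that
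\begin{equation}
\label{eq:small}
\sum_e|\E_P[g_e(\psi-\chi_{2j})]|\le2^{-j}
\end{equation}
for every $P\in\mathscr{P}$ and all $j\ge j_0(P)$. In case (b) we used that each unit vector of ${\cal C}$ lies in ${\cal C}_{1/j}$ for large $j$.

Fix $P\in\mathscr{P}$ and put $m_\psi=\E_P[\psi\mid{\cal F}({\cal S})]$. We claim that
\begin{equation}
\label{eq:cesaro}
{1\over J}\sum_{j=1}^J\chi_{2j}\longrightarrow m_\psi\quad\hbox{almost surely}.
\end{equation}
For the proof only, take $\xi_1,\xi_2,\dots$ uniform on $[0,1]$, independent of each other and of $\omega$. Put $I_i=1\{\xi_i\le\chi_i\}$ and ${\cal G}_i=\sigma(I_1,\dots,I_i)$. Given $\omega$, the event $(I_1,\dots,I_{2j-1})=e$ has probability $g_e$. Thus (\ref{eq:small}) says that
$$\E\left|\E(\psi-I_{2j}\mid{\cal G}_{2j-1})\right|\le2^{-j},$$
and so $\E(\psi-I_{2j}\mid{\cal G}_{2j-1})\to0$ almost surely.

Each $\phi_j$ occurs infinitely often, so the strong law of large numbers recovers it from the $I_i$. By Lemma \ref{lem:family}, up to null sets,
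$${\cal F}({\cal S})\subseteq{\cal G}_\infty\subseteq{\cal F}({\cal S})\vee\sigma(\xi_1,\xi_2,\dots).$$
Hence $\E(\psi\mid{\cal G}_\infty)=m_\psi$, and martingale convergence gives $\E(I_{2j}\mid{\cal G}_{2j-1})\to m_\psi$ almost surely. The variables $I_{2j}-\E(I_{2j}\mid{\cal G}_{2j-1})$ are bounded martingale differences. Given $\omega$, the variables $I_{2j}-\chi_{2j}$ are bounded, independent and centered. The averages of both sequences tend to zero almost surely, which proves (\ref{eq:cesaro}).

Let $\hat\psi_R$ be the average in (\ref{eq:cesaro}) for the largest $J\le R$ such that all its terms are statistics on ${\cal S}\cap B_R$. Set it to zero if there is no such $J$. Then $\hat\psi_R\to m_\psi$ almost surely.

Finally, write $\Psi=\{\psi_1,\psi_2,\dots\}$. The pseudometric $\sum_i2^{-i}|\E_Q\psi_i-\E_{Q'}\psi_i|$ on distributions is separable; let $Q_1,Q_2,\dots$ be dense. Let $\hat\Gamma_R$ be the first $Q_l$ for which $\sum_i2^{-i}|\E_{Q_l}\psi_i-\hat\psi_{i,R}|$ is within $1/R$ of its infimum over $l$. The distance from $\hat\Gamma_R$ to $P(\cdot\mid{\cal F}({\cal S}))$ is at most
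$$2\sum_i2^{-i}|\hat\psi_{i,R}-m_{\psi_i}|+1/R,$$
which tends to zero almost surely. Lemma \ref{lem:family} gives weak convergence. \qed

The condition on ${\cal L}$ in (b) is necessary when ${\cal S}={\cal C}$, even if ${\cal L}$ is known. If ${\cal L}\cap{\cal C}=\emptyset$, the separation theorem gives $\nu\perp{\cal L}$ with $\langle\nu,z\rangle<0$ on ${\cal C}$. The Poisson SPPs with intensities $1$ and $1+1\{\langle\nu,z\rangle>0\}$ both lie in $\mathscr{P}_{\cal L}$. They agree on ${\cal C}$ and have different conditional distributions.

The infinitesimal form of prediction is the Papangelou conditional intensity. This is a measurable function $\lambda_P\ge0$ such that
\begin{equation}
\label{eq:gnz}
\E_P\int u(x,\omega-\delta_x)\,\omega(dx)=\E_P\int u(x,\omega)\lambda_P(x,\omega)\,dx
\end{equation}
for all measurable $u\ge0$. For a Poisson SPP it equals the first-order intensity. Unlike the first-order intensity, it is always determined by the pattern.

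\begin{cor}
\label{cor:papangelou}
There is a Borel function $\lambda^*$ on $\R^d\times\Omega$ such that $\lambda_P=\lambda^*$, almost everywhere for $dx\,P(d\omega)$, for every substationary $P$ that has a conditional intensity.
\end{cor}

\pf It suffices to construct $\lambda^*$ for $x$ in a ball $H=B_k$, and then to use the $k$th construction on the $k$th shell. Apply Theorem \ref{thm:universal}(a) with ${\cal S}=H^c$. Let $\Gamma(\omega)$ be the weak limit of $\hat\Gamma_R(\omega)$ along the integers where it exists, and a fixed distribution elsewhere. Then $\Gamma$ is ${\cal F}({\cal S})$-measurable and is a version of $P(\cdot\mid{\cal F}({\cal S}))$ for every $P\in\mathscr{P}_1$.

For any SPP $Q$, the left side of (\ref{eq:gnz}), with $Q$ in place of $P$, defines a measure $M_Q$ on $H\times\Omega$. Its mass on $H\times\{N(H)=n\}$ is at most $n+1$. Densities between finite kernels on a Polish space can be chosen jointly measurable \cite[Chapter 1]{kallenberg}. So there is a Borel function $\varphi(Q,x,\omega)$ that is, for each $Q$, a density of the absolutely continuous part of $M_Q$ with respect to $dx\,Q(d\omega)$. Put $\lambda^*(x,\omega)=\varphi(\Gamma(\omega),x,\omega)$.

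Events in ${\cal F}({\cal S})$ are unaffected by deleting a point of $H$. Thus, for $u$ vanishing outside $H\times\Omega$, (\ref{eq:gnz}) also holds conditionally on ${\cal F}({\cal S})$. Let $u$ run over the indicators of a countable generating algebra of each $H\times\{N(H)=n\}$. For $P$-almost every $\omega_0$, the distribution $Q=\Gamma(\omega_0)$ then satisfies $M_Q=\lambda_P\,dx\,Q(d\omega)$. It also satisfies $\Gamma(\omega)=Q$ for $Q$-almost every $\omega$, because $\Gamma$ is ${\cal F}({\cal S})$-measurable. Hence $\lambda^*=\lambda_P$ almost everywhere for $dx\,Q(d\omega)$. Integrating over $\omega_0$ completes the proof. \qed

\section{Minimax Rates}
\label{sec:rate}

We next measure the cost of not knowing ${\cal L}$ in a concrete problem. Let $H$ be a compact box with nonempty interior, and let $A_1,\dots,A_m$ be compact boxes disjoint from $H$, where $m\ge0$. We predict $\psi=1\{N(H)>0\}$. The benchmark knows $P$ and observes the presence--absence vector $W=(1\{N(A_i)>0\})_{i\le m}$. The minimax excess risk over a class $\mathscr{P}$ is
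$${\cal E}_R(\mathscr{P})=\inf_{\hat\psi}\sup_P\left[\E_P(\psi-\hat\psi)^2-\E_P\{\psi-\E_P(\psi\mid W)\}^2\right].$$
The infimum is over statistics on $B_R\setminus H$. The supremum is over $P\in\mathscr{P}$ with $\E_PN(A)\le2|A|$ for all Borel $A$. Dependence is unrestricted. Constants in this section may depend on $d$ and on the boxes.

\begin{thm}
\label{thm:rate}
Let $1\le r<d$, and let ${\cal L}$ have dimension $r$. As $R\to\infty$,
$${\cal E}_R(\mathscr{P}_{\cal L})\asymp R^{-r},\qquad{\cal E}_R(\mathscr{P}_r)\asymp R^{-r}\log R .$$
Both lower bounds hold already for Poisson SPPs. The second upper bound is attained without knowing $r$.
\end{thm}

\pf Choose $a$ so that all the boxes lie in $B_a$. In both upper bounds, $n=\lfloor cR\rfloor$ for a small constant $c>0$.

{\it Upper bound for $\mathscr{P}_r$.} Apply Theorem \ref{thm:oracle}(i) with $A=\bigcup_iA_i$ and $\epsilon=R^{-d}$. Let the $g_k$ be all functions of $W$ with values in $\{0,n^{-d},2n^{-d},\dots,1\}$. For large $R$, the predictor is a statistic on $B_R\setminus H$. We have $\log K=O(\log R)$, and the risk of the best $g_k$ is within $n^{-2d}$ of the benchmark. A shift changes $(\psi,W)$ only if a point lies in the symmetric difference of a box and its translate. Hence $\eta_P=O(\epsilon)$, and (\ref{eq:oracle}) gives the bound.

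{\it Upper bound for $\mathscr{P}_{\cal L}$.} Let the columns of $U$ be an orthonormal basis of ${\cal L}$, and take the sites $x=3aUi$, $i\in\{1,\dots,n\}^r$. Group them by the value of $W(T_{-x}\omega)$. Let $p(\omega,x)$ be the mean of $\psi(T_{-x'}\omega)$ over the other sites $x'$ in the group of $x$, or zero if there are none. Then $\hat\psi(\omega)=n^{-r}\sum_xp(T_x\omega,x)$ is a statistic on $B_R\setminus H$. By convexity and substationarity,
$$\E_P(\psi-\hat\psi)^2\le n^{-r}\E_P\sum_x\{\psi(T_{-x}\omega)-p(\omega,x)\}^2 .$$
A group of size $s\ge2$, with sum of squares $\Sigma\le s/4$ about its mean, contributes $s^2\Sigma/(s-1)^2\le\Sigma+2$ to the sum. A group of size one contributes at most $1$. The benchmark is constant on each group, so its total squared error there is at least $\Sigma$. There are at most $2^m$ groups, and the excess risk is at most $2^{m+1}n^{-r}$.

{\it Lower bounds.} We use the standard second moment method. Take $M=\lceil\sqrt R\rceil$ for $\mathscr{P}_r$, and $M=1$ for $\mathscr{P}_{\cal L}$. For $1\le j\le M$, let
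$${\cal L}_j={\rm span}\{e_1,\dots,e_{r-1},\ e_r\cos(j/M)+e_{r+1}\sin(j/M)\},$$
where the orthonormal basis is chosen so that ${\cal L}_1={\cal L}$. Put $V_j=\{z:{\rm dist}(z,{\cal L}_j)\le a\}$, which contains $H$. Two planar strips of width $2a$ at angle $\theta$ meet in a set of area $4a^2/\sin\theta$. Therefore, for a constant $C_1$ and $i\ne j$,
$$|V_j\cap B_R|\le C_1R^r,\qquad|V_i\cap V_j\cap B_R|\le C_1MR^{r-1}.$$

Put $\tau^2=(1+\log M)/(C_1R^r)$ with $\tau>0$. Let $P_0$ and $P_j$ be Poisson with intensities $1$ and $1+\tau1_{V_j}$. They are admissible for large $R$. Let $\bar P=M^{-1}\sum_{j\ge1}P_j$, and let $\Lambda$ be its likelihood ratio with respect to $P_0$ on $B_R$. The Poisson likelihood formula gives, for large $R$,
$$\E_{P_0}\Lambda^2={1\over M^2}\sum_{i,j}\exp(\tau^2|V_i\cap V_j\cap B_R|)\le e+\exp\{M(1+\log M)/R\}\le6 .$$

Under each $P_j$, $\psi$ is independent of ${\cal F}(H^c)$. The excess risk of $\hat\psi$ is thus $\E_{P_0}(\hat\psi-q_0)^2$ for $j=0$ and $\E_{P_j}(\hat\psi-q_1)^2$ for $j\ge1$, where $q_0=1-e^{-|H|}$ and $q_1=1-e^{-(1+\tau)|H|}$. If ${\cal E}$ is the largest of these numbers, then the Cauchy--Schwarz inequality gives
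$$q_1-q_0\le\E_{\bar P}|\hat\psi-q_1|+\E_{P_0}[\Lambda|\hat\psi-q_0|]\le(1+\sqrt6){\cal E}^{1/2}.$$
Since $q_1-q_0\asymp\tau$, both lower bounds follow. \qed

\section{Additive Models}
\label{sec:add}

Zhang and Mateu \cite{zm} suggest going beyond substationarity by adding the intensities of substationary SPPs with different subspaces. The simplest SPPs with such intensities are independent superpositions. Theorem \ref{thm:universal} does not extend to them. It fails with two components and known subspaces, even when the whole complement of the gap is observed.

\begin{thm}
\label{thm:additive}
Let $d=2$, $H=[-1,1]\times[-1,2]$ and $\psi=1\{N(H)=0\}$. For every statistic $\hat\psi$ on $H^c$, there is an independent superposition $P$ of a horizontally substationary SPP and a vertically substationary SPP such that
$$\E_P\{\hat\psi-\E_P[\psi\mid{\cal F}(H^c)]\}^2>1/7 .$$
\end{thm}

\pf Let $\Pi$ be a unit Poisson process on $\R$. Let $Q$ be the Cox process with random intensity
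$$1\{|x|>1\}\sum_{s\in\Pi}1\{|y-s|\le1\}.$$
It is vertically substationary, and we regard it as a superposition whose horizontal component is empty. For $t\in[0,1]$, obtain $P_t$ by adding an independent Poisson SPP with intensity $1\{|y-t|\le1\}$. The conditional expectation of $\psi$ given ${\cal F}(H^c)$ is $1$ under $Q$ and $e^{-4}$ under $P_t$.

On $H^c$, the process $P_t$ is the above Cox process with $\Pi$ replaced by $\Pi+\delta_t$. The Mecke equation \cite[Theorem 4.1]{lp} states that $\int_0^1\E F(\Pi+\delta_t)\,dt=\E[\Pi([0,1])F(\Pi)]$ for measurable $F\ge0$. Also $\E\,\Pi([0,1])^2=2$. Let ${\cal E}$ be the supremum of the error in the theorem over $Q$ and the $P_t$. Then
$$1-e^{-4}\le\int_0^1\E_{P_t}|\hat\psi-e^{-4}|\,dt+\E_Q\left[\Pi([0,1])\,|\hat\psi-1|\right]\le(1+\sqrt2){\cal E}^{1/2}.$$
Hence ${\cal E}>0.16>1/7$. \qed

\section{Discussion}
\label{sec:disc}

The results separate two uses of substationarity. The subspace and the first-order intensity cannot be learned from one pattern without further assumptions. Conditional distributions in bounded gaps, and the conditional intensity, are always determined by it. In the problem of Section \ref{sec:rate}, arbitrary dependence costs only a constant factor relative to Poisson SPPs, and an unknown subspace costs one logarithm.

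The predictor (\ref{eq:predictor}) is explicit, and its number of weights is polynomial in $K$, $n$ and $a/\epsilon$. The polynomial has high degree, and we have not tested the method on data. A faster version would be useful. We have also not determined the leading constants in Theorem \ref{thm:rate}.

The example behind Theorem \ref{thm:additive} uses a component with long-range dependence across its own subspace. It is open which conditions on the components restore universal prediction in additive models. It would also be of interest to characterize the regions ${\cal S}$, beyond those of Theorem \ref{thm:universal}, from which universal prediction is possible.

\begin{thebibliography}{99}
\bibitem{algoet}
Algoet, P. (1992). Universal schemes for prediction, gambling and portfolio selection. {\it Annals of Probability}, {\bf 20}, 901-941.
\bibitem{bl}
Blum, A. and Lykouris, T. (2019). Advancing subgroup fairness via sleeping experts. arXiv:1909.08375.
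\bibitem{bm}
Blum, A. and Mansour, Y. (2007). From external to internal regret. {\it Journal of Machine Learning Research}, {\bf 8}, 1307-1324.
\bibitem{cms}
Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. {\it Machine Learning}, {\bf 66}, 321-352.
\bibitem{cmw}
Cohen, A., Merhav, N., and Weissman, T. (2007). Scanning and sequential decision making for multidimensional data, Part I: the noiseless case. {\it IEEE Transactions on Information Theory}, {\bf 53}, 3001-3020.
\bibitem{fssw}
Freund, Y., Schapire, R.E., Singer, Y., and Warmuth, M.K. (1997). Using and combining predictors that specialize. {\it Proceedings of the 29th ACM Symposium on Theory of Computing}, 334-343.
\bibitem{gabriel}
Gabriel, E., Bonneu, F., Monestiez, P., and Chad{\oe}uf, J. (2014). Predicting the intensity of partially observed data from a revisited kriging for point processes. arXiv:1409.6441.
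\bibitem{kallenberg}
Kallenberg, O. (2017). {\it Random Measures, Theory and Applications}. Springer, Cham.
\bibitem{kgz}
Kim, M.P., Ghorbani, A., and Zou, J. (2019). Multiaccuracy: black-box post-processing for fairness in classification. {\it Proceedings of the AAAI/ACM Conference on AI, Ethics, and Society}, 247-254.
\bibitem{lp}
Last, G. and Penrose, M. (2018). {\it Lectures on the Poisson Process}. Cambridge University Press, Cambridge.
\bibitem{levina}
Levina, E. and Bickel, P.J. (2006). Texture synthesis and nonparametric resampling of random fields. {\it Annals of Statistics}, {\bf 34}, 1751-1773.
\bibitem{myg}
Morvai, G., Yakowitz, S., and Gy\"orfi, L. (1996). Nonparametric inference for ergodic, stationary time series. {\it Annals of Statistics}, {\bf 24}, 370-379.
\bibitem{ornstein}
Ornstein, D. (1978). Guessing the next output of a stationary process. {\it Israel Journal of Mathematics}, {\bf 30}, 292-296.
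\bibitem{vts}
Vovk, V., Takemura, A., and Shafer, G. (2005). Defensive forecasting. {\it Proceedings of the Tenth International Workshop on Artificial Intelligence and Statistics}, 365-372.
\bibitem{zm}
Zhang, T. and Mateu, J. (2017). Substationarity in spatial point processes. arXiv:1710.02864.
\end{thebibliography}
\end{document}
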